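\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mult}{mult}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\title{Isospectral transformations from factored pencils to Jacobi form
without using subtraction: a classification for all simple groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider matrix pencils in a simple algebraic group $G$, for example a
symplectic or an orthogonal group. The quotient of the two matrices is given as
a product of a diagonal factor and Chevalley generators with independent positive
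parameters, every generator occurring at least once. We determine exactly when an
isospectral Jacobi element of $G$, the analogue of a factored tridiagonal matrix,
can be computed by finitely many additions, multiplications and divisions. The
answer is an explicit condition on the cyclic order of the factors at the multiple
bond or the branch node of the Dynkin diagram. When it holds, an algorithm of LR
type performs the transformation. When it fails, no subtraction-free rational
formula exists, even one that does not come from a rational similarity. In
particular, a general totally positive element can be transformed in this way
only in type $A$.
\end{abstract}

\section{Introduction}

A generalized eigenvalue problem $A\phi=xB\phi$ with invertible $B$ is equivalent
to the standard eigenvalue problem for $B^{-1}A$. Forming this quotient destroys
sparsity and may cause cancellation. Kobayashi, Maeda and Tsujimoto~\cite{KMT}
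avoided both difficulties for Hessenberg--bidiagonal pencils in factored form.
Their algorithm reads off an isospectral Hessenberg matrix from a discrete Toda
orbit and never subtracts. Earlier, Koev~\cite{Koev05,Koev07} had shown how to
reduce any nonsingular product of nonnegative bidiagonal matrices to tridiagonal
form without subtraction.

The identities behind these algorithms hold in every simple algebraic
group~\cite{Lusztig94}. One may therefore expect versions that preserve a
symplectic or orthogonal structure, and with it the pairing of the eigenvalues
$\lambda$ and $1/\lambda$. We determine exactly when the reduction to the
analogue of tridiagonal form has such a version.

The smallest interesting case is the symplectic group $\mathrm{Sp}_4$. Put
\[
 x_1(t)=\begin{pmatrix}1&t&&\\&1&&\\&&1&t\\&&&1\end{pmatrix},\quad
 x_2(t)=\begin{pmatrix}1&&&\\&1&t&\\&&1&\\&&&1\end{pmatrix},\quad
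 y_i(t)=x_i(t)^{\mathrm T},
\]
and let $h$ and $q$ be diagonal matrices of the form
$\diag(h_1,h_2,h_2^{-1},h_1^{-1})$. The structured analogue of a factored
tridiagonal matrix is $J=y_1(e_1)y_2(e_2)\,q\,x_2(1)x_1(1)$. Consider
\begin{equation}\label{eq:first}
 g=y_1(a_1)y_2(a_2)\,h\,x_2(t_1)x_1(t_2)x_2(t_3)x_1(t_4).
\end{equation}
For positive data $g$ is oscillatory, so its eigenvalues are positive and
distinct. Hence an isospectral $J$ with positive parameters exists for every
input: take $e_1,e_2$ small and adjust $q$ by the implicit function theorem.
Koev's algorithm also gives an isospectral tridiagonal matrix without
subtraction, if the structure is abandoned. Nevertheless, we shall see that no
subtraction-free formulas for $q,e_1,e_2$ exist. If the last factor of
\eqref{eq:first} is removed, then they do exist.

We now give the general form of the problem. Let $G$ be a connected complex simple
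algebraic group of rank $r$, of any isogeny type. Fix a maximal torus $H$ with
Weyl group $W$, simple roots $\alpha_i$, and Chevalley generators $x_i(t),y_i(t)$,
$i=1,\dots,r$. The \emph{spectrum} of an element is the conjugacy class of its
semisimple part, regarded as a point of $H/W$. For $\mathrm{SL}_n$ and
$\mathrm{Sp}_{2n}$ this is the list of eigenvalues. The input is a product
\begin{equation}\label{eq:input}
 g=B^{-1}A=h\,z_1(t_1)z_2(t_2)\cdots z_\ell(t_\ell),\qquad h\in H,
\end{equation}
where $z_1\cdots z_\ell$ is a fixed \emph{word} in the letters $x_i,y_i$, and
$h,t_1,\dots,t_\ell$ are independent positive variables. The word is \emph{full}
if all $2r$ letters occur. The output is to be a \emph{Jacobi element}
\begin{equation}\label{eq:jacobi}
 J(q,e)=y_1(e_1)\cdots y_r(e_r)\,q\,x_r(1)\cdots x_1(1),\qquad q\in H.
\end{equation}
In type $A$ this is a tridiagonal matrix in $LR$ form. In general it is a Lax
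matrix of the Coxeter--Toda lattice~\cite{HKKR}.

A function is \emph{subtraction-free} if it is a quotient of nonzero polynomials
with positive real coefficients in the $t_j$ and the characters of $h$. By a
\emph{subtraction-free isospectral transformation}, or briefly a
\emph{transformation}, we mean a map $(h,t)\mapsto(q,e)$ such that
\begin{itemize}
\item the characters of $q$ are subtraction-free, and each $e_i$ is
 subtraction-free or zero;
\item $J(q,e)$ has the same spectrum as $g$.
\end{itemize}
Nothing is assumed about a conjugating matrix or about the size of the formulas.
Square roots are not allowed. Allowing comparisons would change nothing, because
some branch of a finite algorithm is taken on an open set, and a rational
identity that holds on an open set holds everywhere.

The indices of the letters $x_i$ in \eqref{eq:input}, read cyclically, form the
\emph{upper word}. Those of the letters $y_i$ form the \emph{lower word}. Outside
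type $A$, let $k$ be the branch node of the Dynkin diagram or one end of its
multiple bond. The occurrences of $k$ cut a cyclic word into \emph{gaps}. We call
the cyclic word \emph{admissible} in the following cases.
\begin{itemize}
\item Type $A$: always.
\item Types $B,C,F,G$: the other end of the multiple bond occurs in only one gap.
\item Types $D,E$: one gap contains all occurrences of two of the three
 neighbours of $k$.
\end{itemize}

\begin{theorem}\label{thm:main}
For a full word of length $\ell$, the following are equivalent.
\begin{enumerate}
\item[\rm(a)] There is a subtraction-free isospectral transformation from
 \eqref{eq:input} to \eqref{eq:jacobi}.
\item[\rm(b)] The upper word and the lower word are both admissible.
\end{enumerate}
When they hold, Algorithm~\ref{alg} carries $g$ to a conjugate Jacobi element by
$O(r\ell^2)$ applications of the relations \eqref{eq:merge}--\eqref{eq:torus}.
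\end{theorem}

To apply this to pencils, call $L(e)=y_1(e_1)\cdots y_r(e_r)$ and
$R(h,t)=h\,x_r(t_r)\cdots x_1(t_1)$ \emph{bidiagonal}, as they are in type $A$.

\begin{corollary}\label{cor}
Let all parameters be independent and positive.
\begin{enumerate}
\item[\rm(i)] The tridiagonal--tridiagonal pencil
 $\bigl(L(e)R(h,t),\,L(-e')R(h',-t')\bigr)$ admits a transformation in every type.
\item[\rm(ii)] Let $\epsilon\in\{0,1\}^r$, and let $R^{(0)},\dots,R^{(M-1)}$ be
 upper bidiagonal. The Hessenberg--bidiagonal pencil
 \[
  \bigl(L((1-\epsilon)e)\,R^{(M-1)}\cdots R^{(0)},\ L(-\epsilon e)\bigr),
 \]
 with componentwise products of vectors, admits a transformation if and only if
 $M=1$ or $G$ has type $A$.
\item[\rm(iii)] A general totally positive element, whose upper and lower words
 are reduced words for the longest element $w_0\in W$, admits a transformation if
 and only if $G$ has type $A$.
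\end{enumerate}
\end{corollary}

The type $A$ case of the theorem is essentially due to Koev; see also
Huang~\cite{Huang} for matrix pairs. Changes between different orderings of a
Jacobi element in type $A$ were studied in~\cite{GSV,KMT}. The moves in our
algorithm are those of Lusztig and of Fomin and Zelevinsky~\cite{Lusztig94,FZ},
together with cyclic shifts. That such moves can get stuck outside type $A$ is
familiar from the theory of elliptic classes in Weyl groups~\cite{GP}.
Obstructions to structured Hessenberg reduction by similarity go back to Ammar
and Mehrmann~\cite{AM}. These facts do not exclude other isospectral formulas.
Our main contribution is the implication (a)$\Rightarrow$(b), which excludes all
subtraction-free ones.

In Section~\ref{sec:alg} we construct the transformation for admissible words.

In Section~\ref{sec:limits} we study an arbitrary transformation as some
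parameters tend to zero. Collisions of eigenvalues determine the orders of
vanishing of its output. This reduces the theorem to three words, in types
$B_2$, $G_2$ and $D_4$.

In Section~\ref{sec:no} we exclude these three words. A transformation would pull
an angle variable of the Toda lattice back to a rational function on the spectral
cover of the parameter space. The orders found in Section~\ref{sec:limits} make a
certain sum of multiplicities of its zero divisor odd. Unique factorization at a
collision of eigenvalues makes the same sum even.

\section{Isospectral transformation for admissible words}\label{sec:alg}

\subsection{Sequence of factorizations}

The factors $x_i$ and $y_j$ commute if $i\ne j$, and $x_i$ and $x_j$ commute if
$i,j$ are not adjacent. Besides these interchanges we use the
relations~\cite{Lusztig94,FZ}
\begin{align}
 x_i(a)x_i(b)&=x_i(a+b),\label{eq:merge}\\
 x_i(a)x_j(b)x_i(c)&=x_j\Bigl(\frac{bc}{a+c}\Bigr)\,x_i(a+c)\,
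   x_j\Bigl(\frac{ab}{a+c}\Bigr)\quad\text{for a single bond $ij$},\label{eq:braid}\\
 x_i(a)y_i(b)&=y_i\Bigl(\frac b{1+ab}\Bigr)\,\alpha_i^\vee(1+ab)\,
   x_i\Bigl(\frac a{1+ab}\Bigr),\label{eq:LR}\\
 h\,x_i(a)&=x_i(\alpha_i(h)a)\,h.\label{eq:torus}
\end{align}
We also use the images of all these rules under the automorphism
\[
 \iota\colon\quad x_i(t)\leftrightarrow y_i(t),\qquad h\mapsto h^{-1}.
\]
All these substitutions are subtraction-free. Except for \eqref{eq:merge}, they
have subtraction-free inverses.

By \eqref{eq:LR} and \eqref{eq:torus}, one upper letter can be passed through all
lower letters in $O(\ell)$ steps, the new diagonal factors being carried along
with it. Thus we can sort $g$ into the form
\[
 (\text{lower letters})\,(\text{diagonal factor})\,(\text{upper letters}).
\]
Moving the last factor to the front is a similarity. If we then sort again, the
upper word has been rotated by one letter and the lower word is unchanged. This
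is an elementary LR step. Consequently the two words can be rotated and rewritten
independently, and it suffices to treat the upper one.

\subsection{Isospectral transformation to a Jacobi element}

\begin{lemma}\label{lem:path}
Let $j_1,\dots,j_m$ be a path with single bonds in the Dynkin diagram. Using
\eqref{eq:merge}, \eqref{eq:braid} and interchanges, any linear word in these
indices can be rewritten so that $j_1$ occurs at most once.
\end{lemma}

\begin{proof}
Take two consecutive occurrences of $j_1$. By induction on $m$, rewrite the
segment between them so that it contains $j_2$ at most once. Interchanges now
produce $j_1j_1$ or $j_1j_2j_1$, and \eqref{eq:merge} or \eqref{eq:braid} removes
one $j_1$. Repeat.
\end{proof}

Suppose that the upper word is admissible. Call the one or two neighbours of $k$
named in the definition \emph{confined}, and rotate the word so that their gap
comes last. Delete the confined nodes from the diagram, and let $I_0$ be the
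component of $k$ in what remains. It is a path with single bonds, and $k$ is one
of its ends. In type $A$, take for $k$ an end node and for $I_0$ the whole diagram.

All confined letters stand after the last $k$. Hence interchanges bring all the
letters of $I_0$ to the front. By Lemma~\ref{lem:path}, we can then make $k$ occur
once.

Every component of the diagram with $k$ deleted is a path with single bonds,
attached to $k$ at an end. We proceed outwards along these paths. Suppose that $i$
occurs once, and let $j$ be a neighbour of $i$ farther from $k$. Rotate $i$ to the
front. The letters $j$ and those beyond $j$ commute with all the other letters
except $i$. So we can collect them and apply Lemma~\ref{lem:path} to make $j$ occur
once. In the end every index occurs exactly once.

Up to interchanges, such a word is an orientation of the Dynkin tree, and a
rotation by one letter turns a source into a sink. Encode orientations by height
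functions that differ by $\pm1$ along edges. A rotation raises a local minimum by
$2$, so any orientation can be reached from any other in $O(r^2)$ rotations.
Finally, conjugation by an element of $H$ makes all upper parameters equal to $1$.
It replaces each lower parameter by its product with the upper parameter of the
same index. This gives Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Isospectral transformation from an admissible product to a Jacobi element}
\label{alg}
\begin{algorithmic}
\REQUIRE a product \eqref{eq:input} with a full word whose upper and lower words
 are admissible
\STATE sort the factors by \eqref{eq:LR} and \eqref{eq:torus}
\FOR{the upper word and then the lower word}
 \STATE rotate the gap of the confined nodes to the end, and collect the letters
  of $I_0$
 \STATE make $k$ occur once by Lemma~\ref{lem:path}
 \FOR{each node $j\ne k$, in order of increasing distance from $k$}
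  \STATE rotate to the front the neighbour of $j$ that is nearer to $k$
  \STATE collect $j$ and the letters beyond it, and make $j$ occur once by
   Lemma~\ref{lem:path}
 \ENDFOR
 \STATE bring the word into the order of \eqref{eq:jacobi} by rotations and
  interchanges
\ENDFOR
\STATE normalize the upper parameters to $1$
\ENSURE $q$ and $e$ such that $J(q,e)$ is conjugate to $g$
\end{algorithmic}
\end{algorithm}

The length of the word never increases. Each use of \eqref{eq:braid} replaces one
letter by a letter farther from $k$, so it is used at most $r\ell$ times. There
are $O(r\ell)$ rotations by one letter, each taking $O(\ell)$ steps. This proves
(b)$\Rightarrow$(a) and the last assertion of Theorem~\ref{thm:main}.

\subsection{Numerical example}

In $\mathrm{Sp}_4$, take the pencil of Corollary~\ref{cor}(i) with all parameters
equal to $1$:
\[
 A=\begin{pmatrix}1&1&0&0\\1&2&1&1\\0&1&2&2\\0&1&2&3\end{pmatrix},\qquad
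 B=\begin{pmatrix}1&-1&0&0\\-1&2&-1&1\\0&-1&2&-2\\0&1&-2&3\end{pmatrix}.
\]
Writing $\sim$ for conjugacy, the relations above give
\begin{align*}
 B^{-1}A&\sim y_1(2)\,y_2(1)\,x_2(1)\,x_1(2)\,x_2(1)\,y_2(1)\\
 &=y_1(2)\,y_2(\tfrac43)\,\diag(1,3,\tfrac13,1)\,
   x_2(\tfrac16)\,x_1(4)\,x_2(\tfrac12)\\
 &\sim y_1(8)\,y_2(\tfrac4{25})\,\diag(1,5,\tfrac15,1)\,x_2(1)\,x_1(1).
\end{align*}
The pencil and the last matrix both have characteristic polynomial
$x^4-24x^3+110x^2-24x+1$, with roots $9\pm4\sqrt5$ and $3\pm2\sqrt2$.

\section{Limits of an arbitrary isospectral transformation}\label{sec:limits}

From now on $G$ is adjoint, so $J$ and all spectra are taken in the adjoint group.
The input $h$, however, ranges over the torus $\widetilde H$ of the simply
connected cover. A transformation for any isogeny type gives a transformation in
this sense, so it suffices to exclude these. We call a full word \emph{reducible}
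if it has one.

By Section~\ref{sec:alg}, reducibility depends only on the upper and lower cyclic
words, and it is unaffected by interchanges and by \eqref{eq:braid}. The order of
the factors in \eqref{eq:jacobi} is immaterial. By means of $\iota$, we may also
exchange the upper and lower words.

\subsection{The spectrum near a collision}

Let $\beta$ be a positive root with reflection $s_\beta$. Let $h_0\in H$ satisfy
$\beta(h_0)=1$ and have stabilizer $\{1,s_\beta\}$ in $W$. A general positive
element of $\ker\beta$ has this property. The spectrum of any $g$ near $h_0$ has
representatives $\lambda$ and $s_\beta\lambda$ near $h_0$. Put
\[
 \zeta=\beta(\lambda)^{1/4}-\beta(\lambda)^{-1/4},\qquad \Delta=\zeta^2.
\]
Near $h_0$, the map $H\to H/W$ is the double cover $\zeta\mapsto\zeta^2$ times an
isomorphism in the other coordinates. So $\Delta$ is a holomorphic function of the
spectrum.

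The operator $1-\Ad h_0$ is invertible on the root spaces $\mathfrak g_\gamma$
with $\gamma\ne\pm\beta$. By the inverse function theorem, $g$ has a unique local
expression
\begin{equation}\label{eq:chart}
 g=\exp(\xi)\;x_{-\beta}(A_-/\rho)\,\lambda_0\,x_\beta(A_+)\;\exp(-\xi),\qquad
 \xi\in\bigoplus_{\gamma\ne\pm\beta}\mathfrak g_\gamma,
\end{equation}
where $\lambda_0\in H$ and $\rho=\beta(\lambda_0)^{1/2}$. Taking the trace in the
$\mathrm{SL}_2$ belonging to $\beta$, we get
\begin{equation}\label{eq:Delta}
 \Delta=u^2+A_+A_-,\qquad u=\rho^{1/2}-\rho^{-1/2}.
\end{equation}

Now substitute a product of the form \eqref{eq:input}. Give the parameters of
$x_i$ the degree $\alpha_i$, and those of $y_i$ the degree $-\alpha_i$. The chart
\eqref{eq:chart} is equivariant under conjugation by the compact torus. Therefore
\begin{equation}\label{eq:degree}
 \text{every monomial in the Taylor series of $A_\pm$ in the parameters has
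 degree $\pm\beta$.}
\end{equation}
If $\beta=\alpha_i$ and $h=h_0$, then the linear part of $A_+$ is the sum of the
parameters of $x_i$. Likewise, that of $A_-$ is the sum of the parameters of $y_i$.

\subsection{Orders of vanishing of the output}

Give each parameter $t$ a nonnegative integer weight $n$, and replace $t$ by
$\eps^nt$. A subtraction-free function becomes $\eps^\nu\varphi$, where
$\varphi|_{\eps=0}$ is subtraction-free. Moreover, $\varphi$ is holomorphic and
nonzero near \emph{every} point at which $\eps=0$ and the other variables are
positive. We call $\nu$ the \emph{order}. The zero function has order $\infty$.

\begin{lemma}\label{lem:rigid}
Let $(q,e)$ be a transformation for a full word, and let $\nu_j$ be the order of
$e_j$.
\begin{enumerate}
\item[\rm(i)] For any weights, the characters of $q$ have order $0$, and
 $\nu_j\ge0$. In particular, a full subword of a reducible word is reducible.
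\item[\rm(ii)] Give every $x_i$ a weight $n_i>0$ and every $y_i$ the weight $0$.
 Then $q\to w(h)$ as $\eps\to0$, where $w\in W$ equals $\pm\sigma$ for a diagram
 automorphism $\sigma$. Moreover, $\nu_{\sigma(i)}=n_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The adjoint representation has a weight basis in which the Chevalley
generators of the Lie algebra act by nonnegative matrices~\cite{Lusztig17,Geck}.
Hence $\tr\Ad J(q,e)$ is a Laurent polynomial with nonnegative coefficients. It
contains $\gamma(q)$ for every root $\gamma$. For each $j$ it also contains $e_j$
times a character of $q$, because the Killing form pairs
$\mathfrak g_{\alpha_j}$ and $\mathfrak g_{-\alpha_j}$ nontrivially. This trace
equals $\tr\Ad g$, which stays bounded as $\eps\to0$. The assertions on the orders
follow. The limit of $(q,e)$ is a transformation for the subword formed by the
letters of weight $0$.

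(ii) The limit of $g$ has spectrum $h$. At $h=1$, the limit $(q^0,e^0)$ therefore
satisfies
\[
 \dim G=\tr\Ad J(q^0,e^0)\ge\tr\Ad q^0\ge\dim G.
\]
The first inequality is strict if some $e_j^0>0$, so all $\nu_j$ are positive.
Thus $q^0\in Wh$ for all positive data. By Zariski density, $q^0=w(h)$ for a fixed
$w\in W$.

Let $\beta=\sum\beta_i\alpha_i$ be a positive root, and let
$\beta'=\sum\beta'_j\alpha_j$ be the positive one of $\pm w\beta$. Fix positive
values of the parameters $t$ and a general positive $h_0\in\ker\beta$. After
conjugation by fixed elements of $H$, which make the unscaled parameters small,
$g$ is near $h_0$ and $J$ is near $w(h_0)$. Since they have the same spectrum,
\eqref{eq:Delta} gives an identity
\[
 u^2+\Phi=u'^2+\Phi'
\]
of holomorphic germs in $(h,\eps)$ at $(h_0,0)$. Here $\Phi$ and $\Phi'$ are the
products $A_+A_-$ for $g$ and for $J$. At $\eps=0$ we have
$\pm u'=u=\beta(h)^{1/4}-\beta(h)^{-1/4}$.

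By \eqref{eq:degree}, $\Phi$ is divisible by $\eps^a$ and $\Phi'$ by $\eps^{a'}$,
where $a=\sum\beta_in_i$ and $a'=\sum\beta'_j\nu_j$. Suppose that $\beta$ is
simple. Then only the linear terms of $A_\pm$ contribute to $\eps^{-a}\Phi$ at
$\eps=0$, so $\eps^{-a}\Phi$ is a unit. If $a'>a$, then $(u'-u)(u'+u)$ is $\eps^a$
times a unit. By unique factorization, each of the two factors is a power of
$\eps$ times a unit. But one of them restricts to $\pm2u$ at $\eps=0$, and this is
neither zero nor a unit. Hence $a'\le a$.

In particular all $\nu_j$ are finite. The same argument with the two sides
exchanged gives $a\le a'$ whenever $\beta'$ is simple.

Let $P$ and $P'$ be the matrices of absolute values of the entries of $w$ and
$w^{-1}$ in the basis of simple roots. For the row vectors $n$ and $\nu$ we have
shown $\nu P\le n$ and $nP'\le\nu$, and so $nP'P\le n$. On the other hand,
$P'P\ge I$ entrywise and $n>0$. Thus $P'P=I$, and the nonnegative integer matrix
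$P$ is a permutation matrix. This means that $w\alpha_i=\pm\alpha_{\sigma(i)}$,
and then $\nu_{\sigma(i)}=n_i$. As $w$ preserves inner products, the signs agree at
adjacent nodes and $\sigma$ is a diagram automorphism.
\end{proof}

\subsection{Reduction to three words}

\begin{lemma}\label{lem:levi}
Let $I'$ be a connected subdiagram. If a word is reducible, then the word obtained
by deleting all indices outside $I'$ is reducible for the group of type $I'$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rigid}(ii) with $n_i=1$ on $I'$ and $n_i=N$ elsewhere. For
large $N$, the leading terms can be found in two stages. First we send the upper
parameters outside $I'$ to zero, and then those in $I'$. In particular $w=\pm\sigma$
is independent of $N$. Comparing the coefficients of $N$ in $\nu_{\sigma(i)}=n_i$,
we see that the first stage kills exactly the $e_j$ with $j\notin\sigma(I')$.

After the first stage, $g$ and $J$ lie in parabolic subgroups. Let $g'$ and $J'$
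be their Levi components, of types $I'$ and $\sigma(I')$. They have the same
spectrum in $G$. For general $h$ and small upper parameters as in the second
stage, their spectra in the two Levi subgroups are represented by points
$\lambda$ near $h$ and $\lambda'$ near $w(h)$. Hence $\lambda'=w\lambda$.

Let $\psi$ be the automorphism $\sigma$ or $\iota\sigma$ of $G$ that acts on $H$ as
$w$. Then $g'$ and $\psi^{-1}(J')$ have the same spectrum in the Levi subgroup of
type $I'$. This holds on an open set of parameters, and hence identically. The
product $\psi^{-1}(J')$ contains each $x_i$ and $y_i$, $i\in I'$, exactly once, with
subtraction-free parameters. It remains to restrict $h$ to the subtorus generated
by the coroots of $I'$, to set the unused parameters equal to $1$, and to project
to the adjoint group of type $I'$.
\end{proof}

Suppose that a reducible word has a non-admissible upper or lower word. We may
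assume that it is the upper one. By Lemma~\ref{lem:levi}, we may keep only the two
ends of the multiple bond, or the branch node and its neighbours. By
Lemma~\ref{lem:rigid}(i), we may assume that each lower letter occurs once. We
label the neighbours of $k$ by $1$, or by $1,2,3$.

In rank two, the upper word contains the cyclic subword $k1k1$.

In type $D_4$, let $S_j$ be the set of gaps that contain $j$. Non-admissibility
says that any two of $S_1,S_2,S_3$ together contain at least two gaps. If all three
together contain at least three gaps, Hall's theorem gives the subword $k1k2k3$
after relabelling. Otherwise exactly two gaps are involved. We can then relabel so
that $S_1$ contains both, $S_2$ the first and $S_3$ the second. This gives the
subword $k12k31$, up to interchanges. A rotation turns it into $1k12k3$, and
\eqref{eq:braid} turns that into $k1k2k3$.

It therefore suffices to exclude the following three cases, in which $\theta$
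denotes the highest root and $k=r$.
\begin{equation}\label{eq:three}
\begin{array}{c|c|c|c}
 \text{type}&\alpha_k&\theta&\text{upper word}\\ \hline
 B_2&\text{short}&2\alpha_k+\alpha_1&k1k1\\
 G_2&\text{long}&2\alpha_k+3\alpha_1&k1k1\\
 D_4&\text{branch node}&2\alpha_k+\alpha_1+\alpha_2+\alpha_3&k1k2k3
\end{array}
\end{equation}

\section{Nonexistence of isospectral transformations for non-admissible words}
\label{sec:no}

We treat the cases \eqref{eq:three} together. In each of them, $\theta$ and the
$\alpha_j$ with $j\ne k$ are $r$ mutually orthogonal roots. Hence
\begin{equation}\label{eq:w0}
 w_0=-1=s_\theta\prod_{j\ne k}s_j.
\end{equation}
We write the input as
\begin{equation}\label{eq:g}
 g=x_k(t_1)X_1\cdots x_k(t_m)X_m\cdot y_k(a_k)\prod_{j\ne k}y_j(a_j)\cdot h.
\end{equation}
Here $m=2$ and $X_i=x_1(b_i)$ in rank two, while $m=3$ and $X_i=x_i(b_i)$ in type
$D_4$. For the output we use the ordering
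\[
 J=y_1(e_1)\cdots y_r(e_r)\,q\,x_1(1)\cdots x_r(1).
\]
An element of $H$, or a spectrum, is \emph{strongly regular} if its stabilizer in
$W$ is trivial.

\subsection{An angle variable for Jacobi elements}

Following Kostant's approach to the Toda lattice~\cite{Kostant}, we attach to $J$
an element of its centralizer. Let $B^\pm$ be the standard Borel subgroups and
$c=s_1\cdots s_r$. A tilde on a group denotes its preimage in the simply connected
cover.

We use Steinberg's theorem in the following form. There is a subvariety
$\Sigma\subset\widetilde B^+c\widetilde B^+$, mapped isomorphically onto
$\widetilde H/W$ by the spectrum, such that conjugation
$B^+\times\Sigma\to\widetilde B^+c\widetilde B^+$ is an isomorphism. The
corresponding statement for the unipotent radical $U^+$ acting on
$U^+\dot cU^+$ is in~\cite{Steinberg,HL}. The torus factor is accounted for by the
fact that $1-c$ maps the coweight lattice isomorphically onto the coroot lattice.

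Call a Borel subgroup \emph{adapted} to an element if it and its conjugate by that
element are in relative position $c$. By Steinberg's theorem, two Borel subgroups
adapted to the same element of $\widetilde G$ are conjugate by a unique element of
$G$ that centralizes it. This conjugating element depends regularly on the data.

The group $B^+$ is adapted to $J$ when all $e_j\ne0$. The group $B^-$ is always
adapted to $J$, because $w_0cw_0=c$. So we obtain a regular map
\[
 z\colon H\times(\C^*)^r\to G
\]
such that $z=z(q,e)$ centralizes the lifts of $J$ and carries $B^+$ to $B^-$. If
$J=P\lambda P^{-1}$ with $\lambda\in H$ strongly regular, put
\[
 \tau(J,\lambda)=P^{-1}zP\in H.
\]
This does not depend on the choice of $P$, and
\begin{equation}\label{eq:equiv}
 \tau(J,w\lambda)=w\,\tau(J,\lambda),\qquad w\in W.
\end{equation}

\begin{lemma}\label{lem:tau}
Let $q_0$ be strongly regular. For $(q,e)$ near $(q_0,0)$, take the representative
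$\lambda$ near $q_0$. Then $\alpha_i(\tau)/e_i$ extends to a nonvanishing
holomorphic function.
\end{lemma}

\begin{proof}
For nonzero $e_i$, define $d\in H$ by $\alpha_i(d)=e_i$. Then
\[
 J'=dJd^{-1}=y_1(1)\cdots y_r(1)\,q\,x_1(e_1)\cdots x_r(e_r)
\]
is holomorphic at $e=0$. At $e=0$, the elements $J$ and $J'$ are diagonalized by
elements of $U^+$ and $U^-$, respectively. Hence $J=P\lambda P^{-1}$ and
$J'=P'\lambda P'^{-1}$ with unique $P,P'\in U^-U^+$, and these are holomorphic at
$(q_0,0)$. Uniqueness gives $P'=dPd^{-1}$.

It follows that $\tau d^{-1}$ is the element of $H$ that carries $P'^{-1}B^+P'$ to
$P^{-1}B^-P$. Both of these Borel subgroups are holomorphic in $(q,e)$ and remain
adapted to $\lambda$ at $e=0$. So $\tau d^{-1}$ extends holomorphically, with
values in $H$.
\end{proof}

\subsection{The quadratic form at the collision of the highest root}

Take $\beta=\theta$ in \eqref{eq:Delta}, with a general positive
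$h_0\in\ker\theta$. The coefficient of $\alpha_k$ in $\theta$ is $2$. So by
\eqref{eq:degree}, $A_+$ vanishes to order at least two in $t=(t_1,\dots,t_m)$.

\begin{lemma}\label{lem:form}
Let $h=h_0$.
\begin{enumerate}
\item[\rm(i)] At $a=0$, the function $A_+$ is a quadratic form in $t$ with
 coefficients in $\C[b]$, and its determinant is not zero. If $m=2$, its
 discriminant is a homogeneous polynomial in $b$ that is not a square.
\item[\rm(ii)] At $t=0$ and $b=0$, the function $A_-$ is not identically zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the sum of the root spaces whose roots contain $\alpha_k$ with
coefficient $1$. As a module over the groups $\mathrm{SL}_2$ of the nodes $j\ne k$,
it is $\C^2$ for $B_2$, $\mathrm{Sym}^3\C^2$ for $G_2$, and
$\C^2\otimes\C^2\otimes\C^2$ for $D_4$. We write all three as tensors with one or
three factors, indexed by $j$. For $G_2$, the data in the three factors are equal.

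Choose a basis $e_-,e_+$ of $\C^2$ such that $x_j(b)e_-=e_-+be_+$. The root vector
of $\alpha_k$ is $\bigotimes e_-$. Since $\theta(h)=1$, the element $h$ acts on $V$
by $e_\pm\mapsto\mu_j^{\pm1}e_\pm$ in the $j$th factor, where
$\mu_j=\alpha_j(h)^{1/2}$. Up to a nonzero constant, which we suppress, the bracket
$V\times V\to\mathfrak g_\theta$ is the invariant form
\[
 \Bigl[\bigotimes_j(e_-+p_je_+),\ \bigotimes_j(e_-+p'_je_+)\Bigr]
 =\prod_j(p'_j-p_j).
\]

Let $a=0$. Let $b_{ij}$ be the parameter of $x_j$ in $X_i$, or $0$ if there is
none. Define $p_{ij}$ by
\[
 p_{i+1,j}=p_{ij}+b_{ij},\qquad p_{m+1,j}=\mu_j^2\,p_{1j}.
\]
Conjugation by the product of the $x_j(p_{1j})$ over the nodes $j\neq k$ turns
\eqref{eq:g} into
\[
 \exp(t_1v_1)\cdots\exp(t_mv_m)\,h,\qquad v_i=\bigotimes_j(e_-+p_{ij}e_+).
\]
Put $v=\sum t_iv_i$ and $\xi=(1-h)^{-1}v$. The algebra $V\oplus\mathfrak g_\theta$
is a Heisenberg algebra, and a further conjugation by $\exp(-\xi)$ gives
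$h\,x_\theta(A_+)$ with
\[
 2A_+=\sum_{i<i'}t_it_{i'}[v_i,v_{i'}]+[v,\xi].
\]
This is the $A_+$ of \eqref{eq:chart}. Indeed, $x_\theta$ commutes with $U^+$ and
with $h$, so the logarithm of the conjugating element can be taken to have no
component in $\mathfrak g_\theta$.

For a set $S$ of tensor factors, put
\[
 v_S=\sum_it_i\prod_{j\in S}p_{ij},\qquad
 \mu_S=\prod_{j\in S}\mu_j\prod_{j\notin S}\mu_j^{-1},\qquad
 \kappa(x)=\frac{1+x}{1-x}.
\]
Pairing each $S$ with its complement $S^c$, we obtain
\begin{equation}\label{eq:A}
 2A_+=\sum_{i<i'}t_it_{i'}\prod_j(p_{i'j}-p_{ij})
   +\sum_{|S|\text{ odd}}\kappa(\mu_S)\,v_Sv_{S^c}.
\end{equation}

In rank two, write $\mu=\mu_1$ and $p_i=p_{i1}$. Then $b_1=p_2-p_1$ and
$b_2=\mu^2p_1-p_2$ is an invertible linear change of variables. For $B_2$,
\[
 2A_+=(p_2-p_1)t_1t_2+\kappa(\mu)(t_1+t_2)(p_1t_1+p_2t_2),
\]
and the discriminant is $-4b_1b_2/(1-\mu)^2$. For $G_2$,
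\begin{multline*}
 2A_+=(p_2-p_1)^3t_1t_2+\kappa(\mu^3)(t_1+t_2)(p_1^3t_1+p_2^3t_2)\\
 -3\kappa(\mu)(p_1t_1+p_2t_2)(p_1^2t_1+p_2^2t_2),
\end{multline*}
and the discriminant is
\[
 \frac{4b_1^2b_2^2}{(1-\mu^3)^2}
 \bigl((p_2+\mu p_1)^2-4(1+\mu)^2p_1p_2\bigr).
\]
Neither is a square for positive $\mu\ne1$.

For $D_4$, the number $p_{i3}$ is the same for $i=1,2,3$. So \eqref{eq:A} becomes
\[
 2A_+=p_{13}\bigl(\kappa_1v_\emptyset v_{\{1,2\}}+\kappa_2v_{\{1\}}v_{\{2\}}\bigr),
\]
where $\kappa_1=\kappa(\mu_{\{1,2,3\}})+\kappa(\mu_{\{3\}})$ and
$\kappa_2=\kappa(\mu_{\{1\}})+\kappa(\mu_{\{2\}})$. For nonzero $b_i$, the linear
forms $v_\emptyset,v_{\{1\}},v_{\{2\}}$ in $t$ are independent. Since
$(p_{i1}-p_{21})(p_{i2}-p_{22})=0$ for $i=1,2,3$, we also have
\[
 v_{\{1,2\}}=p_{22}v_{\{1\}}+p_{21}v_{\{2\}}-p_{21}p_{22}v_\emptyset.
\]
In these three coordinates, the Hessian determinant of $2A_+/p_{13}$ is
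$2p_{21}p_{22}\kappa_1\kappa_2(\kappa_1+\kappa_2)$. It is nonzero for general
$\mu_j$, because $\kappa_1=\kappa(\mu^3)-\kappa(\mu)$ and $\kappa_2=-2\kappa(\mu)$
when all $\mu_j$ equal $\mu$. This proves (i).

For (ii), apply $\iota$ and use \eqref{eq:A} with $m=1$ and
$X_1=\prod_{j\ne k}x_j(a_j)$. The result is a nonzero monomial times
$\sum_{|S|\text{ odd}}\kappa(\mu_S)$. For equal $\mu_j$ this sum is $\kappa(\mu)$
or $\kappa(\mu^3)-3\kappa(\mu)$. So it does not vanish at a general $h_0$.
\end{proof}

\subsection{Unique factorization on the spectral cover}

Let $Y=\widetilde H\times\C^\ell$ be the space of all parameters $(h,t,b,a)$ in
\eqref{eq:g}. Consider the pairs $(y,\lambda)\in Y\times H$ such that $\lambda$
represents the spectrum of $g(y)$. Over the open set where the spectrum is strongly
regular, they form an \'etale cover with group $W$. Let $\widehat Y$ be the
normalization of $Y$ in this cover. Put
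\[
 Y_0=\{t=0\},\qquad Z=\{t=0,\ h\in(\ker\theta)^\circ\}.
\]
Let $Y_+\subset\widehat Y$ be the irreducible component over $Y_0$ that contains
the points $\lambda=h$, $t=b=a=0$, with $h$ strongly regular. Let
$Y_-=s_\theta Y_+$. The cover is \'etale at the general points of $Y_\pm$.

\begin{lemma}\label{lem:swap}
We have $w_0Y_+=Y_-$.
\end{lemma}

\begin{proof}
On $Y_0$, the element $g$ lies in a parabolic subgroup whose Levi subgroup has the
mutually orthogonal simple roots $\alpha_j$, $j\ne k$. The representatives of the
spectrum of $g$ in this Levi subgroup form a cover of $Y_0$ with group
$\langle s_j:j\ne k\rangle$, and $Y_+$ is a component of this cover.

The cover is obtained by adjoining the square roots of the discriminants of $r-1$
matrices of size $2\times2$. These discriminants are
\[
 \bigl(\alpha_j(h)(1+a_j\bar b_j)+1\bigr)^2-4\alpha_j(h),
\]
where $\bar b_j$ is the sum of the parameters of $x_j$. The $j$th one has simple
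zeros as a polynomial in $a_j$, and the others do not involve $a_j$. Hence the
cover is irreducible, and every $s_j$ with $j\ne k$ preserves $Y_+$. Now use
\eqref{eq:w0}.
\end{proof}

The root $\theta$ extends to a character of this Levi subgroup. Thus
$\theta(\lambda)=\theta(h)^{\pm1}$ on $Y_\pm$. Near the point $y_0=(h_0,0,0,0)$ and
$\lambda=h_0$, the space of pairs $(y,\lambda)$ is the hypersurface
\begin{equation}\label{eq:hyp}
 \zeta^2=u^2+A_+A_-.
\end{equation}
On $Y_0$ we have $A_+=0$ and $u=\theta(h)^{1/4}-\theta(h)^{-1/4}$. The two sheets
$\zeta=\pm u$ over $Y_0$ belong to $Y_\pm$, and they meet over $Z$. Let $\widehat Z$
be the Zariski closure of this intersection in the space of pairs. Let $\mathcal O$
be the algebraic local ring of that space at the generic point of $\widehat Z$, and
let $K$ be its residue field.

\begin{lemma}\label{lem:ufd}
The ring $\mathcal O$ is a unique factorization domain. In particular it is normal,
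so it is also a local ring of $\widehat Y$.
\end{lemma}

\begin{proof}
The maximal ideal is generated by $\theta(\lambda)-1$, $\theta(h)-1$ and
$t_1,\dots,t_m$. By \eqref{eq:hyp}, after completing the square in $\theta(h)-1$,
the associated graded ring is
\[
 K[\zeta,u,t_1,\dots,t_m]/(\zeta^2-u^2-Q(t)).
\]
Here $Q$ is a quadratic form over $K$. Near $y_0$, the representative $\lambda$ is
a holomorphic function on $Z$, so the elements of $K$ define meromorphic germs on
$Z$ at $y_0$. In terms of these germs, $Q=A_-|_Z\cdot Q_+$, where $Q_+$ is the part
of $A_+$ of degree two in $t$. By Lemma~\ref{lem:form}, $Q$ is nondegenerate.

We claim that $Q$ is irreducible over $K$. For $m=3$ this follows from
nondegeneracy. For $m=2$, suppose that the discriminant of $Q$ is a square in $K$.
Then the discriminant of $Q_+$ is the square of a meromorphic germ, and hence of a
holomorphic germ. Restrict it to $h=h_0$ and $a=0$, and take the terms of lowest
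degree in $b$. This contradicts Lemma~\ref{lem:form}(i).

With $x=\zeta-u$ and $x'=\zeta+u$, the graded ring is $K[x,x',t]/(xx'-Q)$. In this
ring $x$ is prime, and inverting $x$ gives $K[x^{\pm1},t]$. By Nagata's criterion
the graded ring is factorial. So the smooth projective quadric $E$ that it defines,
of dimension $m\ge2$, has Picard group generated by $\mathcal O_E(1)$.

The passage to $\mathcal O$ is standard. This ring is normal because its associated
graded ring is normal. The blow-up of its closed point has exceptional divisor $E$,
and is therefore regular. The strict transform of a Weil divisor defines a line
bundle on the blow-up. After twisting by a multiple of $E$, this bundle is trivial
on $E$. Since $H^1(E,\mathcal O_E(j))=0$ for all $j$, a trivializing section lifts
to every infinitesimal neighbourhood of $E$. By the theorem on formal functions,
there is a global section that vanishes nowhere on $E$, and hence nowhere at all.
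So the divisor is principal.
\end{proof}

\subsection{The parity obstruction}

Suppose that \eqref{eq:g} has a transformation $(q,e)$. By Lemma~\ref{lem:rigid},
no $e_j$ is identically zero. Define a rational function on $\widehat Y$ by
\[
 f(y,\lambda)=\alpha_k\bigl(\tau(J(q(y),e(y)),\lambda)\bigr).
\]
By \eqref{eq:w0} and \eqref{eq:equiv}, $f\circ w_0=1/f$. So if $D$ is the divisor of
zeros of $f$, then
\begin{equation}\label{eq:div}
 \operatorname{div}f=D-w_0D.
\end{equation}
Write $d_\pm=\mult_{Y_\pm}D$ for the multiplicities of $D$ at the generic points of
$Y_\pm$. We compute the parity of $d_++d_-$ in two ways.

\medskip\noindent\emph{It is odd.}
By \eqref{eq:div} and Lemma~\ref{lem:swap}, the order of $f$ along $Y_+$ is
$d_+-d_-$. Near a point $\lambda=h$, $t=b=a=0$, with $h$ strongly regular, $f$ is a
quotient of convergent power series. Give $t$ the weight $N$, $b$ the weight $1$,
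and $a$ the weight $0$. For large $N$, the order of $f$ in $\eps$ at general values
of the parameters is $N(d_+-d_-)$ plus a constant.

On the other hand, every diagram automorphism fixes $k$. So
Lemma~\ref{lem:rigid}(ii) shows that $e\to0$, that $e_k$ has order $N$, and that
$q\to w(h)$ with $w\alpha_k=\pm\alpha_k$. By Lemma~\ref{lem:tau} and
\eqref{eq:equiv}, the order of $f$ is $\pm N$. Therefore
\begin{equation}\label{eq:odd}
 d_+-d_-=\pm1.
\end{equation}

\medskip\noindent\emph{It is even.}
Write the functions $\alpha_i(q)$ and $e_i$ as quotients of polynomials with
positive coefficients. Let $\Pi$ be the product of all the numerators and
denominators. Where $\Pi\ne0$, the map $z(q,e)$ is regular, and $f$ and $1/f$ are
eigenvalues of $\Ad z$. They are thus integral over the regular functions on this
open set. Since $\widehat Y$ is normal, it follows that
\begin{equation}\label{eq:support}
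 \text{$D$ lies over the hypersurface $\Pi=0$.}
\end{equation}

By Lemma~\ref{lem:ufd}, $D$ is defined by a single equation $F=0$ near the general
point of $\widehat Z$. Choose a general point $(h,0,b,a)\in Z$ near $y_0$, with
$h,b,a$ positive, and a general positive vector $t^0$. This is possible because
such points are Zariski dense. Consider the germ of a complex surface
\[
 (\delta,\eps)\longmapsto\bigl(h\,\theta^\vee(\exp\delta),\ \eps t^0,\ b,\ a\bigr)
 \in Y.
\]
As $\Pi$ has positive coefficients, its restriction to this surface is a power of
$\eps$ times a unit.

The norm $F\cdot(F\circ s_\theta)$ descends from the double cover \eqref{eq:hyp} to
a holomorphic function of $(\delta,\eps)$. By \eqref{eq:support}, it vanishes only
on $\eps=0$. Because our choices are general, the two factors vanish along $\eps=0$
to the orders $d_+$ and $d_-$. Hence
\begin{equation}\label{eq:norm}
 F\cdot(F\circ s_\theta)=\eps^{d_++d_-}\times\text{unit}.
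\end{equation}

On the surface, $\Delta$ begins with the quadratic form
$(\delta+c'\eps)^2+Q(t^0)\eps^2$, where $c'$ is a constant and $Q(t^0)\ne0$. So the
curve $\Delta=0$ has an ordinary node, and $\eps$ is a local parameter on each of
its two branches. Lift one branch to \eqref{eq:hyp} by putting $\zeta=0$. The
lifted branch is fixed pointwise by $s_\theta$, so on it the left side of
\eqref{eq:norm} equals $F^2$. Hence $d_++d_-$ is even.

\medskip
This contradicts \eqref{eq:odd}. None of the words \eqref{eq:three} is reducible,
and the proof of Theorem~\ref{thm:main} is complete. \qed

\subsection{Application to pencils}

\begin{proof}[Proof of Corollary~\ref{cor}]
Several diagonal factors can be combined into one by \eqref{eq:torus}. Conversely,
all but one of them can be set equal to $1$. So Theorem~\ref{thm:main} applies.

In (i), the upper and lower words of $B^{-1}A$ are both $12\cdots r\,r\cdots21$ up
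to rotation. There are two gaps, and each index other than $k$ lies in only one of
them. In types $D$ and $E$, two of the three neighbours must share a gap. So both
words are admissible.

In (ii), each index occurs once in the lower word, which is therefore admissible.
The upper word is $(r\cdots21)^M$. It has $M$ gaps, and every index other than $k$
occurs in each of them.

In (iii), a reduced word for $w_0$ contains a reduced word for every element of $W$
as a subword. Outside type $A$, it thus contains a reduced word for
$s_ks_1s_ks_1$ or for $s_ks_1s_ks_2s_ks_3$, in the labelling of \eqref{eq:three}.
This subword is related to the corresponding word in \eqref{eq:three} by rotations,
interchanges and \eqref{eq:braid}. Lemmas~\ref{lem:rigid}(i) and~\ref{lem:levi}
then exclude a transformation. In type $A$, every word is admissible.
\end{proof}

The example \eqref{eq:first} is the case $G=\mathrm{Sp}_4$, $M=2$, $\epsilon=0$ of
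(ii).

\section{Conclusion}

We have classified the full words, in every simple group, that can be transformed
to an isospectral Jacobi element by subtraction-free rational operations. Whenever
any such formula exists, elementary LR steps and the rewriting rules of
Section~\ref{sec:alg} already produce one. Among simple groups, the tridiagonal
reduction of all totally positive elements is special to type $A$. Since cluster
mutations are subtraction-free, it also follows that outside type $A$ no sequence
of mutations and monomial substitutions, starting from the factorization parameters
of a general totally positive element, yields the coordinates of an isospectral
Coxeter--Toda Lax matrix.

Two questions are left open. The first is what can be done when square roots of
positive quantities are allowed. Our proof does not cover this case, because
Lemma~\ref{lem:ufd} need not survive an algebraic extension of the parameters. The
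second is the classification for larger targets, such as products of one lower
bidiagonal factor and several upper ones. The angle variable of
Section~\ref{sec:no} uses both Coxeter words of the target, so a different
invariant will be needed there.

\begin{thebibliography}{99}

\bibitem{AM} G.~Ammar, V.~Mehrmann, On Hamiltonian and symplectic Hessenberg forms,
Linear Algebra Appl. 149 (1991) 55--72.

\bibitem{FZ} S.~Fomin, A.~Zelevinsky, Double Bruhat cells and total positivity,
J. Amer. Math. Soc. 12 (1999) 335--380.

\bibitem{Geck} M.~Geck, On the construction of semisimple Lie algebras and
Chevalley groups, Proc. Amer. Math. Soc. 145 (2017) 3233--3247.

\bibitem{GP} M.~Geck, G.~Pfeiffer, Characters of Finite Coxeter Groups and
Iwahori--Hecke Algebras, Oxford University Press, 2000.

\bibitem{GSV} M.~Gekhtman, M.~Shapiro, A.~Vainshtein, Generalized
B\"acklund--Darboux transformations for Coxeter--Toda flows from a cluster algebra
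perspective, Acta Math. 206 (2011) 245--310.

\bibitem{HL} X.~He, G.~Lusztig, A generalization of Steinberg's cross section,
J. Amer. Math. Soc. 25 (2012) 739--757.

\bibitem{HKKR} T.~Hoffmann, J.~Kellendonk, N.~Kutz, N.~Reshetikhin, Factorization
dynamics and Coxeter--Toda lattices, Comm. Math. Phys. 212 (2000) 297--321.

\bibitem{Huang} R.~Huang, A qd-type method for computing generalized singular
values of BF matrix pairs with sign regularity to high relative accuracy,
Math. Comp. 89 (2020) 229--252.

\bibitem{KMT} K.~Kobayashi, K.~Maeda, S.~Tsujimoto, An isospectral transformation
between Hessenberg matrix and Hessenberg--bidiagonal matrix pencil without using
subtraction, arXiv:2212.11577.

\bibitem{Koev05} P.~Koev, Accurate eigenvalues and SVDs of totally nonnegative
matrices, SIAM J. Matrix Anal. Appl. 27 (2005) 1--23.

\bibitem{Koev07} P.~Koev, Accurate computations with totally nonnegative matrices,
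SIAM J. Matrix Anal. Appl. 29 (2007) 731--751.

\bibitem{Kostant} B.~Kostant, The solution to a generalized Toda lattice and
representation theory, Adv. Math. 34 (1979) 195--338.

\bibitem{Lusztig94} G.~Lusztig, Total positivity in reductive groups, in: Lie Theory
and Geometry, Progr. Math. 123, Birkh\"auser, 1994, pp.~531--568.

\bibitem{Lusztig17} G.~Lusztig, The canonical basis of the quantum adjoint
representation, J. Comb. Algebra 1 (2017) 45--57.

\bibitem{Steinberg} R.~Steinberg, Regular elements of semisimple algebraic groups,
Publ. Math. Inst. Hautes \'Etudes Sci. 25 (1965) 49--80.

\end{thebibliography}

\end{document}
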